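# Sharp distribution-free regret in the Gaussian location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction under log-loss when the hypotheses are unit-variance Gaussians with mean in a compact set $\Theta\subset\mathbb R^d$ and the data are iid from an arbitrary distribution. For fixed $\Theta$ of positive volume, Feder and Polyanskiy showed that the minimax regret $F_n$ is within $o(1)$ of the well-specified regret $C_n$, and asked for the order of the difference. We determine $F_n$ for every compact $\Theta$ in terms of a cost-penalized Gaussian channel capacity $G_n$. The additive error is $O(d^{3/2}\log(2d)/n)$, uniformly in $\Theta$. Up to an additive $1/n$, the relative error vanishes whenever $\log d=o(n)$, and this range is optimal. For sets of positive volume, $F_n=G_n+\frac d{4n}+o(1/n)$. For Lipschitz sets, $\sqrt n(F_n-C_n)$ converges to a positive universal constant times the ratio of surface area to volume, which answers the question. The main tool is an interpolation that trades arbitrary samples for Gaussian observations of their mean.

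## 1 Introduction

Our subject is the value of the game
$$\min_q\ \max_{P\in\Phi,\ \theta\in\Theta}\ \mathbb E_{Y^n\sim P^{\otimes n}}\left[\log\frac{p_\theta(Y^n)}{q(Y^n)}\right],$$
where $p_\theta$ is the density of $n$ iid unit-variance Gaussians with mean $\theta$, and $\Phi$ contains all distributions. The data can violate this model in two ways: their mean may lie outside $\Theta$, and their shape may not be Gaussian. We separate the two effects and compute the price of each. For a Lipschitz set, the first costs order $n^{-1/2}$ and the second only order $n^{-1}$.

**Notation.** Logarithms are natural. We write $P_\mu=\mathcal N(\mu,I_d)$, $\gamma=P_0$, and $\varphi$ for the density of $\gamma$. Their one-dimensional versions are $\gamma_1$ and $\varphi_1$. The variable $Z$ is standard Gaussian and independent of the other primitive variables. The symbols $D$, $I$, $h$, $h_b$ denote KL divergence, mutual information, differential entropy and binary entropy. Lebesgue measure is $\mathrm{Leb}$, and $B(x,1)$ is the unit ball centered at $x$. Constants implied by $\lesssim$ are absolute, except in Appendix B.

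### 1.1 Defining regret in the misspecified Gaussian model

Let $\Theta\subset\mathbb R^d$ be nonempty and compact.

**Definition.** For a collection $\Phi$ of distributions on $\mathbb R^d$, put
$$F_n(\Theta,\Phi)=\inf_q\sup_{P\in\Phi}\sup_{\theta\in\Theta}\mathbb E_{Y^n\sim P^{\otimes n}}\left[\log\frac{p_\theta(Y^n)}{q(Y^n)}\right].\tag{1}$$
Here $q$ ranges over the probability densities on $\mathbb R^{nd}$ for which all these expectations exist.

The choice $\Phi=\{P_\theta:\theta\in\Theta\}$ gives the well-specified regret, or capacity, $C_n$. Taking all distributions gives the distribution-free regret $F_n$, denoted $F_n^{(PAC)}$ in [FP21]. Between them lies the regret $G_n$ for $\Phi=\{P_\mu:\mu\in\mathbb R^d\}$, where only the mean is misspecified. With $\Gamma_n$ the individual-sequence regret [Sht87],
$$0\le C_n\le G_n\le F_n\le\Gamma_n=\log\int(2\pi)^{-d/2}e^{-\operatorname{dist}(x,\sqrt n\Theta)^2/2}\,dx<\infty.$$

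We use the following duality theorem [FP21, Appendix E]. If $F_n(\Theta,\Phi)$ is finite and $D(P\|\Theta):=\inf_{\theta\in\Theta} D(P\|P_\theta)$ is finite for each $P\in\Phi$, then
$$F_n(\Theta,\Phi)=\sup_\pi J_n(\pi),\qquad J_n(\pi)=I(P;Y^n)-n\,\mathbb E D(P\|\Theta).\tag{2}$$
The supremum is over finitely supported priors on $\Phi$, with $P\sim\pi$ and $Y^n\sim P^{\otimes n}$ given $P$. In particular,
$$G_n=\sup_X\Big\{I(X;X+Z)-\tfrac12\mathbb E\operatorname{dist}(X,\sqrt n\Theta)^2\Big\}.\tag{3}$$
In (3) one may allow either finitely supported $X$ or all square-integrable $X$, since every prior gives a lower bound on (1). The formulas above define $G_s$ and $\Gamma_s$ for all real $s>0$.

Feder and Polyanskiy [FP21] proved that, for fixed $\Theta$ with $\mathrm{Leb}(\Theta)>0$,
$$F_n=C_n+o(1)=I_n+o(1),\qquad I_n=\frac d2\log\frac n{2\pi e}+\log\mathrm{Leb}(\Theta).\tag{4}$$
This can fail for null sets and in growing dimension (Section 2.1). Our main result covers both situations and is non-asymptotic.

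**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $n,d\ge1$ and every nonempty compact $\Theta\subset\mathbb R^d$,*
$$0\le F_n-G_n\le c_0\,\frac{d^{3/2}\log(2d)}n,\tag{5}$$
$$F_n-G_n\le3\sqrt{\frac{\log(2dn)}n}\;F_n+\frac1n.\tag{6}$$

Thus a problem about all distributions on $\mathbb R^d$ reduces to the single-use channel problem (3), with an error independent of the size and shape of $\Theta$.

The next result sharpens (4). It also shows that the order $1/n$ in (5) is exact.

**Theorem 2.** *Fix a compact $\Theta\subset\mathbb R^d$ with $\mathrm{Leb}(\Theta)>0$.*

*(a) We have $I_n\le C_n\le G_n=I_n+o(1)$ and*
$$F_n=G_n+\frac d{4n}+o(1/n).\tag{7}$$

*(b) There are universal real constants $\kappa_C,\kappa_G$, with $\kappa_G-\kappa_C>1/9$, for which the following holds. If $\Theta$ is the closure of a bounded open set with Lipschitz boundary, and $S=\mathcal H^{d-1}(\partial\Theta)$ is its surface area, then*
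$$C_n=I_n+\frac{\kappa_CS+o(1)}{\mathrm{Leb}(\Theta)\sqrt n},\qquad F_n=I_n+\frac{\kappa_GS+o(1)}{\mathrm{Leb}(\Theta)\sqrt n}.\tag{8}$$

The constants do not depend on $d$. They are the values of two variational problems on the line, given in (25). Part (b) includes all convex bodies with nonempty interior. For Lipschitz sets it settles the question in [FP21, Appendix G] about the order of $F_n-C_n$.

By (6), $F_n\sim G_n$ whenever $\log d=o(n)$ and $F_n$ stays bounded away from zero. Our last result shows that the condition on $d$ cannot be relaxed.

**Theorem 3.** *For each $c>0$ there are $\epsilon>0$ and finite sets $\Theta_n\subset\mathbb R^{d_n}$ such that $F_n\to\infty$ and, for all large $n$, $d_n\le e^{cn}$ and $F_n\ge(1+\epsilon)G_n$.*

The idea behind Theorem 1 is as follows. Let $M$ be the mean of $P$, and let $\mathsf m$ be the current minimum mean-square error in estimating $M$. One more sample from $P$ brings at most $D(P\|P_M)+\mathsf m/2$ nats on average, and (2) charges for the first term in full. A Gaussian observation of $M$ brings information at rate exactly $\mathsf m/2$. So a sample can be traded for one unit of Gaussian observation, and the only loss comes from the decrease of $\mathsf m$ during that unit.

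**Structure of the paper.** Section 1.2 gives context. Section 2 contains the proof of Theorem 1 and several examples. Two technical lemmas are proved in Appendix A, and Theorems 2 and 3 in Appendices B and C. Appendix D collects open questions.

### 1.2 Motivation and literature

**Motivation.** The quantity $F_n$ is the excess code length, or cumulative prediction loss, that one must accept when the data are only known to be iid. It is also the complexity penalty in the robust form of minimum description length proposed in [FP21]. To use (4) for these purposes, one needs to know its accuracy. For the unit cube, its error vanishes only if $d=o(\sqrt n)$. For other high-dimensional sets, $C_n$ has the wrong order of magnitude. Theorem 1 supplies a replacement.

**Literature.** The classical expansions of $C_n$ and $\Gamma_n$ for smooth families are in [CB94, Ris96]. Takeuchi and Barron [TB98] studied misspecified regret for restricted classes of data distributions.

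The closest work is [FP21]. Besides (2), we borrow from it the Shtarkov density with a free variance and the device of splitting a prior in two. Painsky and Feder [PF21] also obtained a penalized-capacity formula of the form (2). Vituri and Feder [VF26] treat batch and supervised variants, as well as predictors restricted to mixtures over $\Theta$. For the unrestricted Gaussian problem they recall (4). We know of no earlier sharp rate in (4), or sharp characterization of $F_n$ for general $\Theta$.

Mourtada [Mou23] characterizes $C_n$ and $\Gamma_n$ for general Gaussian constraint sets up to universal factors, and expresses $\Gamma_n$ through intrinsic volumes in the convex case. For an interval, $C_n$ is the capacity of the amplitude-constrained Gaussian channel studied by Smith [Smi71].

Replacing observations by Gaussian ones goes back to Lindeberg. See [KM11] for information-theoretic uses and [BM19] for interpolation with a Gaussian side channel. Interpolation with a Poisson number of terms is familiar from diluted spin systems [FL03]. The three-block estimator in Lemma 7 is a case of the median trick of [NY83]. The proof of (8) follows the usual blow-up pattern for variational problems with a surface energy.

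## 2 Proof of Theorem 1

Formula (2) does not apply directly to the class of all distributions. The first lemma removes this obstacle. It and Lemma 5 are proved in Appendix A.

**Lemma 4.** *Let $\Phi_0=\{P:D(P\|\gamma)<\infty\}$. Then $F_n=F_n(\Theta,\Phi_0)$. Hence $F_n=\sup_\pi J_n(\pi)$ over finitely supported priors on $\Phi_0$.*

From now on, a *prior* is of this kind. Members of $\Phi_0$ have finite second moments. For $P\sim\pi$, let $M$ be the mean of $P$, let $V$ be the trace of its covariance, and put $\beta=\frac12\mathbb E\operatorname{dist}(M,\Theta)^2$. For every $\mu$,
$$D(P\|P_\mu)=D(P\|P_M)+\tfrac12\|M-\mu\|^2.\tag{9}$$

**Lemma 5.** *The function $s\mapsto G_s$ is nondecreasing, and $\Gamma_s\le G_s+d/2$. For every prior and every $v>1$,*
$$J_n(\pi)\le G_n+\frac d2+\frac{nd}2\log v-\frac n2\Big(1-\frac1v\Big)(\mathbb EV+2\beta).\tag{10}$$

Taking $v=2$ gives
$$J_n(\pi)\le G_n+nd-\tfrac n4\mathbb EV-\tfrac n2\beta.\tag{11}$$

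Call a prior *tame* if $V\le8d$ almost surely, and let $F_n^0\ge G_n$ be the supremum of $J_n$ over tame priors. Any prior can be written as $(1-\lambda)\pi_0+\lambda\pi_1$, where $\pi_0$ is tame and $V>8d$ under $\pi_1$. By (11), $J_n(\pi_1)\le F_n^0-nd$. Conditioning on the component lowers the mutual information by at most $h_b(\lambda)$. Therefore
$$F_n\le F_n^0+\max_\lambda\{h_b(\lambda)-\lambda nd\}\le F_n^0+e^{-nd}.\tag{12}$$

We now define the interpolation. Given $P$, let $Y_1,Y_2,\dots$ be iid from $P$, and let $U_s=sM+\sqrt sZ$. For real $s\ge0$ and integer $t\ge0$, put $\widehat M=\mathbb E[M|U_s,Y^t]$ and
$$\Psi(s,t)=I(P;U_s,Y^t)-t\,\mathbb ED(P\|P_M),\qquad A(s,t)=\Psi(s,t)-(s+t)\beta,$$
$$\mathsf m(s,t)=\mathbb E\|M-\widehat M\|^2,\qquad\omega(s,t)=\mathbb E\|\operatorname{Cov}(M|U_s,Y^t)\|_{\rm HS}^2.$$
By (9) and (3), the endpoints satisfy
$$A(0,n)=J_n(\pi),\qquad A(s,0)\le G_s.$$

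Since $I(P;U_s,Y^t)=I(P;Y^t)+I(M;U_s|Y^t)$, we can apply the I-MMSE identity [GSV05] and the formula for the derivative of the MMSE [PP09] conditionally on $Y^t$. They give
$$\partial_s\Psi=\tfrac12\mathsf m,\qquad\partial_s\mathsf m=-\omega.\tag{13}$$
These derivatives are bounded and continuous in $s$, because $M$ takes finitely many values.

For a step in $t$, we use $P_{\widehat M}$ as the reference law in the variational upper bound on mutual information. By (9),
$$\begin{aligned}\Psi(s,t+1)-\Psi(s,t)&=I(P;Y_{t+1}|U_s,Y^t)-\mathbb ED(P\|P_M)\\&\le\mathbb ED(P\|P_{\widehat M})-\mathbb ED(P\|P_M)=\tfrac12\mathsf m(s,t).\end{aligned}\tag{14}$$
The samples are conditionally iid, so the conditional information in (14) is nonincreasing in $t$. Thus $\Psi(s,\cdot)$ is concave.

The first consequence is a comparison that does not involve the dimension.

**Lemma 6.** *Let $(N_u)$ be a Poisson process of rate one. For every prior and every $s>0$,*
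$$\Psi(s,0)\ge\frac{\mathbb E\min(N_s,n)}n\,\Psi(0,n).$$

*Proof.* Put $T_u=\min(N_u,n)$ and $\Lambda(u)=\mathbb E\Psi(s-u,T_u)$ for $0\le u\le s$. By (13) and (14),
$$\Lambda'(u)=\mathbb E\Big[1\{T_u<n\}\big(\Psi(s-u,T_u+1)-\Psi(s-u,T_u)\big)-\tfrac12\mathsf m(s-u,T_u)\Big]\le0.$$
Hence $\Psi(s,0)\ge\mathbb E\Psi(0,T_s)$. Concavity and $\Psi(0,0)=0$ give $\Psi(0,t)\ge\frac tn\Psi(0,n)$ for $t\le n$. ∎

For the additive bound we need to control $\omega$.

**Lemma 7.** *For a tame prior, $s>0$ and $s+t\ge6$,*
$$\mathbb E\|M-\widehat M\|^4\lesssim\frac{d^2}{(s+t)^2},\tag{15}$$
$$\omega(s,t)=\frac1{2s}\mathbb E\big[(\|Z\|^2-d)\|M-\widehat M\|^2\big],\tag{16}$$
$$\omega(s,t)\lesssim\frac d{s+t}\min\Big(\frac d{s+t},\frac{\sqrt d}s\Big).\tag{17}$$

*Proof.* Conditional expectation contracts $L^4$. So for any estimator $\widetilde M$ based on $(U_s,Y^t)$,
$$\mathbb E\|M-\widehat M\|^4\le16\,\mathbb E\|M-\widetilde M\|^4.$$
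If $s\ge t$, the choice $\widetilde M=U_s/s$ proves (15).

If $s<t$, form the means of three disjoint blocks of $k=\lfloor t/3\rfloor\ge(s+t)/10$ samples. Let $\widetilde M$ be the midpoint of the closest pair of block means. Denote the distances of the block means from $M$ by $\xi_1,\xi_2,\xi_3$, and their median by $\xi$. Two block means lie within $\xi$ of $M$. The closest pair contains one of these two and has length at most $2\xi$, so $\|\widetilde M-M\|\le2\xi$. Independence given $P$ yields
$$\mathbb E\xi^4\le\sum_{i<j}\mathbb E\xi_i^2\xi_j^2\le3(8d/k)^2.$$
This proves (15).

Next regard $\widehat M$ as a function of the value $u$ of $U_s$, with $Y^t$ fixed. It is smooth with bounded derivatives, and its Jacobian is the posterior covariance. For a fixed vector $\mu$,
$$\tfrac12\Delta_u\|\widehat M-\mu\|^2=\|\operatorname{Cov}(M|U_s=u,Y^t)\|_{\rm HS}^2+\langle\widehat M-\mu,\Delta_u\widehat M\rangle.$$
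Substitute $\mu=M$ and $u=U_s$, and take expectations. The last term has mean zero, by conditioning on $(U_s,Y^t)$. On the left, condition on $(P,Y^t)$ and use Gaussian integration by parts:
$$\mathbb E\Delta f(s\mu+\sqrt sZ)=s^{-1}\mathbb E\big[(\|Z\|^2-d)f(s\mu+\sqrt sZ)\big].$$
This gives (16).

The first bound in (17) follows from $\omega\le\mathbb E(\operatorname{tr}\operatorname{Cov}(M|U_s,Y^t))^2\le\mathbb E\|M-\widehat M\|^4$. The second follows from (15), (16) and Cauchy–Schwarz, since $\operatorname{Var}\|Z\|^2=2d$. ∎

*Proof of Theorem 1.* We begin with (5). For $n\le6$ it follows from $F_n\le\Gamma_n\le G_n+d/2$, so let $n\ge7$. For integers $j,t\ge0$, (13) and (14) give the cost of one exchange:
$$A(j,t+1)-A(j+1,t)\le\frac12\int_j^{j+1}\big(\mathsf m(j,t)-\mathsf m(s,t)\big)ds=\frac12\int_j^{j+1}(j+1-s)\,\omega(s,t)\,ds.\tag{18}$$
Summing along $j+t=n-1$,
$$J_n(\pi)\le G_n+\frac12\int_0^n(\lceil s\rceil-s)\,\omega(s,n-\lceil s\rceil)\,ds.\tag{19}$$
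For a tame prior, (17) bounds the integral by a constant times
$$\frac dn\int_0^n\min\Big(\frac dn,\frac{\sqrt d}s\Big)ds=\frac{d^{3/2}}n\Big(1+\frac12\log d\Big).$$
Together with (12), this proves (5).

For (6), put $\epsilon=2\sqrt{\log(2dn)/n}$. We may assume $\epsilon<1$, since otherwise (6) is trivial. Let $s=(1-\epsilon)n$ and $\delta=e^{-n\epsilon^2/2}=(2dn)^{-2}$. The Chernoff bound gives
$$0\le s-\mathbb E\min(N_s,n)\le\mathbb E[N_s1\{N_s>n\}]=s\,\mathbb P[N_s\ge n]\le n\delta.$$
Take a prior with $J_n(\pi)\ge G_n-1$. By (11), $\beta\le4d$. Lemmas 5 and 6 now give
$$G_n\ge G_s\ge\Psi(s,0)-s\beta\ge\frac{\mathbb E\min(N_s,n)}nJ_n(\pi)-4dn\delta.$$
Letting $J_n(\pi)\to F_n\ge0$, we get $G_n\ge(1-\epsilon-\delta)F_n-1/n$. Since $\delta\le\epsilon/2$, (6) follows. ∎

### 2.1 Discussion

All four regrets are additive under Cartesian products of parameter sets, as one sees from product predictors and product priors. It is also convenient to rewrite (3) as
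$$G_s=\sup_{X,\vartheta}\Big\{\mathbb E\big[\langle\vartheta,X\rangle-\tfrac12\|\vartheta\|^2\big]-D(P_{X+Z}\|\gamma)\Big\},\tag{20}$$
where $P_{X+Z}$ is the law of $X+Z$, and $\vartheta\in\sqrt s\Theta$ is jointly distributed with $X$. This uses $I(X;X+Z)=\frac12\mathbb E\|X\|^2-D(P_{X+Z}\|\gamma)$.

**Growing dimension.** For $\Theta=[0,1]^d$, additivity and Theorem 2 give, uniformly in $d$,
$$F_n-C_n\sim\frac{2(\kappa_G-\kappa_C)d}{\sqrt n},\qquad F_n-G_n\sim\frac d{4n}.$$
So $F_n-C_n\to0$ exactly when $d=o(\sqrt n)$. Also, the right side of (5) must grow at least linearly in $d$.

**Three different orders of regret.** Let $\sqrt n\Theta=\{\pm a\}\subset\mathbb R$ with $a\to0$. Then $C_n\le a^2/2$, whereas
$$G_n=\sup_X\{a\mathbb E|X|-a^2/2-D(P_{X+Z}\|\gamma_1)\}\sim\tfrac34a^{4/3}.\tag{21}$$
For the upper bound, put $v=\mathbb EX^2$. Then $\mathbb E|X|\le\sqrt v$, and the divergence is at least $\frac12(v-\log(1+v))$ by maximum entropy. For the lower bound, take $X=\pm b$ equiprobably with $b=a^{1/3}$. The divergence is then $b^4/4+O(b^6)$.

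For $\Theta=\{\pm1/n\}^n$, (21) and (6) therefore yield
$$C_n\le\tfrac12,\qquad F_n\sim\tfrac34n^{1/3},\qquad\Gamma_n=n\log\big(1+\gamma_1([-n^{-1/2},n^{-1/2}])\big)\sim\sqrt{2n/\pi}.$$
This realizes the pattern $C_n\ll F_n\ll\Gamma_n$ asked about in [FP21], although with a class that depends on $n$.

**Null sets.** The relation $F_n=C_n+o(1)$ can fail for a fixed set. Consider the compact null set $\Theta=\{a\sum_{i\ge1}\pm1/i!\}$ and take $n=(k!)^2$. There is a finite set $\mathcal W\subset ak\mathbb Z$ such that $\sqrt n\Theta$ is within Hausdorff distance $a/k$ of $\mathcal W+\{\pm a\}$. Hence $C_n\le\log|\mathcal W|+a^2/2+o(1)$.

In (3) take $X=W+\xi$, with $W$ uniform on $\mathcal W$ and $\xi=\pm a^{1/3}$ independent and symmetric. The entropy of $W$ given $X+Z$ is at most the entropy of the integer nearest to $(\xi+Z)/(ak)$, which tends to zero. Thus
$$G_n\ge\log|\mathcal W|+I(\xi;\xi+Z)-\tfrac12(a^{1/3}-a)^2-o(1).$$
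By the computation for (21), $\limsup_n(F_n-C_n)>0$ for every sufficiently small fixed $a>0$.

## Appendix A. Technical results for Section 2

Put $H(\mu)=\max_{\theta\in\Theta}\{\langle\theta,\mu\rangle-\frac12\|\theta\|^2\}$. This function is Lipschitz.

*Proof of Lemma 4.* Only $F_n\le F_n(\Theta,\Phi_0)$ needs proof. Let $q$ have regret at most $F'<\infty$ over $\Phi_0$, and put $g=q/p_0$. For $P\in\Phi_0$ with mean $\mu$,
$$\mathbb E\log g(Y^n)\ge nH(\mu)-F'.$$
The integrand is integrable, because also $\mathbb E\log(1+g)\le nD(P\|\gamma)+\log2$.

For $0<\lambda<1$, let $Z^n\sim\gamma^{\otimes n}$ and define
$$T(y^n)=(1-\lambda)y^n+\sqrt{1-(1-\lambda)^2}\,Z^n,\qquad g_1(y^n)=\mathbb Eg(T(y^n)),\qquad g_2(y^n)=2^{-nd/2}e^{\|y^n\|^2/4}.$$
Both $g_1$ and $g_2$ have mean one under $\gamma^{\otimes n}$. So $q_\lambda=p_0((1-\lambda)g_1+\lambda g_2)$ is a density.

The second component ensures that $\log(p_\theta/q_\lambda)\le\text{const}-\|y^n\|^2/8$. Thus all expectations in (1) exist, and they equal $-\infty$ when $P$ has infinite second moment.

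If $P$ has finite second moment and mean $\mu$, then $T(Y^n)$ is iid from a member of $\Phi_0$ with mean $(1-\lambda)\mu$. Two applications of Jensen's inequality give
$$\mathbb E\log\frac{q_\lambda}{p_0}(Y^n)\ge(1-\lambda)\big[nH((1-\lambda)\mu)-F'\big]+\lambda\Big[\frac n4\|\mu\|^2-\frac{nd}2\log2\Big].$$
Now $(1-\lambda)H((1-\lambda)\mu)\ge H(\mu)-O(\lambda)(1+\|\mu\|)$. The right side of the display is therefore at least $nH(\mu)-F'-O(\lambda)$, uniformly in $\mu$. So $q_\lambda$ has regret at most $F'+O(\lambda)$ against every $P$. Let $\lambda\to0$. ∎

*Proof of Lemma 5.* Let $\rho,\sigma>0$ satisfy $\rho^2+\sigma^2=1$. Every candidate in (20) for $G_{\rho^2s}$ has the form $(X,\rho\vartheta)$ with $\vartheta\in\sqrt s\Theta$. Put $X'=\rho X+\sigma^2\vartheta$. Then $X'+Z$ has the law of $\rho(X+Z)+\sigma(\sigma\vartheta+Z')$, where $Z'$ is an independent copy of $Z$. Data processing, the chain rule and convexity give
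$$D(P_{X'+Z}\|\gamma)\le D(P_{X+Z}\|\gamma)+\tfrac{\sigma^2}2\mathbb E\|\vartheta\|^2.$$
Hence the objective in (20) at $(X',\vartheta)$ is at least its value at $(X,\rho\vartheta)$. This proves $G_s\ge G_{\rho^2s}$.

Next let $X$ have density proportional to $e^{-\operatorname{dist}(x,\sqrt s\Theta)^2/2}$. Using $h(X+Z)\ge h(X)$ in (3) gives $G_s\ge\Gamma_s-d/2$.

Finally, consider the Shtarkov density with variance $v$:
$$q_v(y^n)=e^{-\Gamma_{n/v}}\max_{\theta\in\Theta}(2\pi v)^{-nd/2}e^{-\sum_i\|y_i-\theta\|^2/(2v)}.$$
For every $\theta\in\Theta$ it satisfies
$$\log\frac{p_\theta(y^n)}{q_v(y^n)}\le\Gamma_{n/v}+\frac{nd}2\log v-\frac12\Big(1-\frac1v\Big)\sum_i\|y_i-\theta\|^2.$$
Choose $\theta$ nearest to $M$ and average. The left side has mean at least $J_n(\pi)$. On the right, $\mathbb E\|Y_i-\theta\|^2=\mathbb EV+2\beta$ and $\Gamma_{n/v}\le G_n+d/2$. This is (10). ∎

## Appendix B. Proof of Theorem 2

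In this appendix, implied constants may depend on $d$, $\Theta$ and fixed test functions, but not on $n$.

### B.1 A variational formula and the volume term

Put $L=\sqrt n$ and $K=L\Theta$. The signed distance $r(x)=\operatorname{dist}(x,K)-\operatorname{dist}(x,K^c)$ is 1-Lipschitz. Let $\ell$ be one of the costs
$$\ell_G(t)=t_+^2/2,\qquad\ell_C(t)=\begin{cases}0,&t\le0,\\\infty,&t>0.\end{cases}$$
The function $\eta(p)=p-p\log p$ is concave, with unique maximum $\eta(1)=1$. It satisfies $\eta(p)\le2\sqrt p$ and is $\frac12$-Hölder on bounded sets. Define
$$W_\ell(K)=\sup_\nu\Big\{\int\eta(\nu*\varphi)\,dx-\int\ell(r)\,d\nu\Big\},$$
where $\nu$ ranges over finite measures with finite second moment.

Write $\nu$ as $a$ times the law of $X$. Maximizing over $a>0$ gives the value $\exp\{h(X+Z)-\mathbb E\ell(r(X))\}$. Therefore
$$W_{\ell_G}(K)=(2\pi e)^{d/2}e^{G_n},\qquad W_{\ell_C}(K)=(2\pi e)^{d/2}e^{C_n},\tag{22}$$
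and finitely supported measures suffice in the supremum.

**Lemma 8.** *The supremum defining $W_\ell(K)$ may be restricted to finitely supported $\nu$ such that, for all nonempty bounded sets $B$,*
$$\nu(B)\le(2\pi e)^{d/2}\exp\Big\{\tfrac12\operatorname{diam}(B)^2-\inf_B\ell(r)\Big\}.$$

*Proof.* Fix finitely many points of finite cost and optimize their weights. A maximizer $\nu$ exists, because the objective is continuous and tends to $-\infty$ with the total mass. Put $p=\nu*\varphi$. At each atom $x$ of positive weight, stationarity gives $\mathbb E\log p(x+Z)=-\ell(r(x))$.

If such an atom lies in $B$, bound $p$ below by $(\nu|_B)*\varphi$ and apply Jensen's inequality to the normalized restriction. This yields
$$\mathbb E\log p(x+Z)\ge\log\nu(B)-\tfrac d2\log(2\pi e)-\tfrac12\operatorname{diam}(B)^2,$$
which is the claim. If there is no such atom, $\nu(B)=0$. ∎

For these measures, $\nu(B(x,1))\lesssim e^{-r(x)_+}$. By Fubini, for continuous $f\ge0$,
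$$\int f\,d\nu\lesssim\int e^{-r(x)_+}\sup_{B(x,1)}f\;dx,\qquad\text{and in particular}\qquad\nu*\varphi\lesssim e^{-r_+}.\tag{23}$$
Dominated convergence after rescaling now gives
$$W_{\ell_G}(K)\le\int\min\big(1,O(e^{-\operatorname{dist}(x,K)/2})\big)dx=L^d(\mathrm{Leb}(\Theta)+o(1)).$$
Thus $G_n\le I_n+o(1)$. Taking $X$ uniform on $K$ gives $C_n\ge I_n$. This proves the first assertion of (a).

### B.2 The term $d/(4n)$

Let $\pi_n$ be any tame priors with $J_n(\pi_n)\ge G_n-o(1)$. Fix $\alpha\in(0,1]$, and put $j=\lceil\alpha n\rceil$ and $t=n-j$. We claim that
$$\mathbb EV\le d+o(1),\qquad\mathsf m(s,t)\ge\frac{d-o(1)}n\quad\text{for }|s-j|\le1.\tag{24}$$

By (10), $\limsup\mathbb EV\le d\log v/(1-1/v)$ for every $v>1$. Letting $v\downarrow1$ proves the first claim.

For the second, fix $0<\epsilon<\alpha/2$ and put $k=\lfloor\epsilon n\rfloor$. By (17), $\omega=O(n^{-2})$ whenever its arguments sum to at least $n/2$. Summing (18) along two diagonals gives
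$$A(j,t)\ge A(0,n)-O(1/n)\ge I_n-o(1),$$
$$A(j-k,t)\le A(n-k,0)+O(1/n)\le I_{n-k}+o(1).$$
Since $\partial_sA\le\mathsf m/2$ and $\mathsf m$ is nonincreasing in $s$,
$$\frac k2\,\mathsf m(j-k,t)\ge I_n-I_{n-k}-o(1)\ge\frac{dk}{2n}-o(1).$$
Also, $\mathsf m(s,t)\ge\mathsf m(j-k,t)-O(\epsilon/n)$ by (13). Letting $n\to\infty$ and then $\epsilon\to0$ proves (24).

*Upper bound in (7).* Choose tame $\pi_n$ with $J_n(\pi_n)\ge F_n^0-n^{-2}$. Take $s=\alpha n$ and $t=n-\lceil s\rceil$, and consider the linear estimator
$$\bar M=\frac{U_s+Y_1+\dots+Y_t}{s+t}.$$
By orthogonality and (24),
$$\mathbb E\|\bar M-\widehat M\|^2=\frac{sd+t\,\mathbb EV}{(s+t)^2}-\mathsf m(s,t)=o(1/n).$$

The variables $(\|Z\|^2-d)\|\widehat M-M\|$ and $(\|Z\|^2-d)\|\bar M-M\|$ both have $L^2$ norm $O(n^{-1/2})$. For the first this follows from (15). For the second it follows from tameness and the independence of $Z$ from $(P,Y^t)$. By Cauchy–Schwarz we may therefore replace $\widehat M$ by $\bar M$ in (16):
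$$\omega(s,t)=\frac1{2s}\mathbb E\big[(\|Z\|^2-d)\|\bar M-M\|^2\big]+o(n^{-2})=\frac d{(s+t)^2}+o(n^{-2}).$$
So $n^2\omega(\alpha n,n-\lceil\alpha n\rceil)\to d$ for each $\alpha$, and the convergence is bounded by (17). The weight $\lceil s\rceil-s$ has average $1/2$. Now (19) and (12) give $F_n\le G_n+(d+o(1))/(4n)$.

*Lower bound in (7).* Choose priors on $\{P_\mu\}$ with $J_n\ge G_n-n^{-2}$. They are tame. Replace each $P_\mu$ by $\mathcal N(\mu,vI_d)$ with $v=n/(n+1)$.

The mutual information rises from $I(M;U_n)$ to $I(M;U_{n+1})$. By (13) and (24) with $\alpha=1$, the gain is at least
$$\tfrac12\mathsf m(n+1,0)\ge\frac{d-o(1)}{2n}.$$
By (9), the penalty rises by
$$\frac{nd}2(v-1-\log v)=\frac d{4n}+O(n^{-2}).$$
Subtracting completes the proof of (a). ∎

### B.3 The boundary term

Let $\mathcal M$ be the set of measures $\nu$ on $\mathbb R$ with $\sup_te^{t_+}\nu([t-1,t+1])<\infty$. Define
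$$\mathcal E_\ell(\nu)=\int\big[\eta((\nu*\varphi_1)(t))-1\{t\le0\}\big]dt-\int\ell\,d\nu,\qquad\kappa_\ell=\sup_{\nu\in\mathcal M}\mathcal E_\ell(\nu).\tag{25}$$
The constants of Theorem 2 are $\kappa_C=\kappa_{\ell_C}$ and $\kappa_G=\kappa_{\ell_G}$.

The first integrand is nonpositive for $t\le0$ and integrable for $t>0$. Thus $\mathcal E_\ell(\nu)\in[-\infty,\infty)$. Lebesgue measure on $(-\infty,0]$ shows that $\kappa_\ell>-\infty$.

**Lemma 9.** *The supremum in (25) may be restricted to measures with a continuous density $f$ that equals $1$ near $-\infty$ and is $O(e^{-t})$ near $+\infty$.*

*Proof.* Suppose $\mathcal E_\ell(\nu)>-\infty$. The function $p=\nu*\varphi_1$ is bounded and Lipschitz, and $\int_{-\infty}^0(1-\eta(p))<\infty$. Hence $p(t)\to1$ as $t\to-\infty$.

Put $\sigma=\nu-\mathrm{Leb}$. Its translates $\sigma(\cdot-T)$ have uniformly bounded variation on unit intervals. Every vague limit point as $T\to\infty$ is therefore a tempered measure whose convolution with $\varphi_1$ vanishes. The Fourier transform of $\varphi_1$ has no zeros, so such a limit is zero. Thus the translates tend vaguely to zero.

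Let $\zeta_T(t)=\min(1,(t+T)_+)$ and $\nu_T=\zeta_T\nu+(1-\zeta_T)\mathrm{Leb}$. For $T\ge1$, the measures $\nu_T$ and $\nu$ have the same cost, and
$$\nu_T*\varphi_1=1+\zeta_T(p-1)+e_T,\qquad e_T(t)=\int(\zeta_T(u)-\zeta_T(t))\varphi_1(t-u)\,\sigma(du).$$
The functions $e_T(t-T)$ tend to zero pointwise and are $O(e^{-|t|})$ uniformly in $T$. So $\int|e_T|^{1/2}\to0$. Since $\eta(1+\zeta_T(p-1))\ge\eta(p)$, the Hölder property gives $\liminf_T\mathcal E_\ell(\nu_T)\ge\mathcal E_\ell(\nu)$.

Finally, convolve $\nu_T$ with a continuous probability density supported on $[-\delta,0]$. The result has a density of the required form. Its cost is no larger, because $\ell$ is nondecreasing. A translation by $u$ changes the first integral in (25) by exactly $u$. By concavity, the convolution lowers that integral by at most $\delta$. ∎

Now assume that $\Theta$ is as in (b), and put $\lambda_L=\mathrm{Leb}/(SL^{d-1})$. We measure the flatness of $r$ near $x$ by
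$$\epsilon_L(x)=\sup_{y\in B(x,1)}\ \min_{\|u\|=1}\mathbb E\big|r(y+Z)-r(y)-\langle u,Z\rangle\big|.$$

**Lemma 10.** *For $L,R\ge1$ we have $\lambda_L\{|r|\le R\}\lesssim R^d$. As $L\to\infty$, the image of $\lambda_L$ under $r$ tends vaguely to Lebesgue measure on $\mathbb R$. Moreover, $\int_{|r|\le R}\epsilon_L\,d\lambda_L\to0$ for each fixed $R$.*

*Proof.* The boundary $\partial K$ is covered by $O(L^{d-1})$ unit balls, which gives the first claim.

Take a finite continuous partition of unity near $\partial\Theta$. Choose each member $\zeta$ to be compactly supported in an open set where, after a rotation, $\Theta$ is the subgraph of a Lipschitz function $g$. Substitute $x=(Ly,Lg(y)+\tau)$, so that $dx=L^{d-1}dy\,d\tau$. For large $L$, the conditions $\zeta(x/L)\ne0$ and $|r(x)|\le R$ force $|\tau|\lesssim R$.

By Rademacher's theorem, $g$ is differentiable at almost every $y$. At such a point put $a(y)=(1+\|\nabla g(y)\|^2)^{1/2}$, and let $u(y)$ be the outer unit normal. Differentiability gives
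$$r(x+z)\to\tau/a(y)+\langle u(y),z\rangle$$
locally uniformly in $z$. Since $r$ is 1-Lipschitz, $\epsilon_L(x)\to0$ boundedly. Dominated convergence proves the third claim.

It also gives, for continuous compactly supported $\psi$,
$$\int\zeta(x/L)\psi(r(x))\,d\lambda_L\to\frac1S\int\zeta(y,g(y))a(y)\,dy\int\psi(t)\,dt.$$
Summing over the partition proves the second claim, by the area formula. ∎

*Proof of (8).* Put
$$\mathcal E^{(L)}(\nu)=\int\big[\eta(\nu*\varphi)-1\{r\le0\}\big]d\lambda_L-\frac1{SL^{d-1}}\int\ell(r)\,d\nu.$$
We show that $\sup_\nu\mathcal E^{(L)}(\nu)\to\kappa_\ell$ and that $\kappa_\ell$ is finite. This says that
$$W_\ell(L\Theta)=L^d\,\mathrm{Leb}(\Theta)+\kappa_\ell SL^{d-1}+o(L^{d-1}).\tag{26}$$
Then (22) and (5) imply (8).

For the lower bound, take $f$ as in Lemma 9 with finite cost, and put $\nu_L=f(r(x))dx$. Then $p_L(x):=(\nu_L*\varphi)(x)=\mathbb Ef(r(x+Z))$. The function $f$ is bounded and uniformly continuous, so Lemma 10 gives
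$$\int_{|r|\le R}\big|p_L-(f*\varphi_1)(r)\big|\,d\lambda_L\to0.$$
Since $r$ is 1-Lipschitz, we also have
$$|\eta(p_L)-1\{r\le0\}|+\ell(r)f(r)\lesssim e^{-|r|/2}.$$
The volume bound in Lemma 10 makes the contribution of $\{|r|>R\}$ uniformly small for large $R$. The vague convergence in that lemma then gives $\mathcal E^{(L)}(\nu_L)\to\mathcal E_\ell(f\,dt)$. Thus $\liminf_L\sup\mathcal E^{(L)}\ge\kappa_\ell$.

For the upper bound, take measures $\nu_L$ as in Lemma 8 that attain $\sup\mathcal E^{(L)}$ within $o(1)$. Put $p_L=\nu_L*\varphi$, and pass to a subsequence realizing the limit superior. By (23) and Lemma 10, along a further subsequence the images of $\nu_L/(SL^{d-1})$ under $r$ tend vaguely to some $\nu\in\mathcal M$. Put $p=\nu*\varphi_1$.

For Lipschitz compactly supported $\psi$,
$$\int\psi(r)p_L\,d\lambda_L=\frac1{SL^{d-1}}\int\mathbb E\psi(r(x+Z))\,\nu_L(dx)\to\int\psi p\,dt.\tag{27}$$
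Indeed, on $\{|r|\le R\}$, (23) and the flatness statement in Lemma 10 let us replace $\mathbb E\psi(r(x+Z))$ by $(\psi*\varphi_1)(r(x))$. Both functions are $O(e^{-|r(x)|})$, so the remaining region contributes uniformly little for large $R$.

The limit measure in (27) has no atoms. So (27) extends to continuous functions multiplied by $1_{[-R,R]}$, as does the vague convergence in Lemma 10. Apply the tangent inequality $\eta(a)\le b-a\log b$ with $a=p_L$ and $b=p(r)+\delta$. Letting $L\to\infty$ and then $\delta\to0$,
$$\limsup_L\int_{|r|\le R}\big[\eta(p_L)-1\{r\le0\}\big]d\lambda_L\le\int_{-R}^R\big[\eta(p)-1\{t\le0\}\big]dt.$$

The region $\{r<-R\}$ contributes at most zero. By (23), the contribution of $\{r>R\}$ is at most a quantity that tends to zero as $R\to\infty$, uniformly in $L$. The cost $\ell$ is nonnegative and lower semicontinuous, so the limit inferior of the cost terms is at least $\int\ell\,d\nu$. Letting $R\to\infty$ and combining with the lower bound,
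$$\kappa_\ell\le\liminf_L\sup\mathcal E^{(L)}\le\limsup_L\sup\mathcal E^{(L)}\le\mathcal E_\ell(\nu)\le\kappa_\ell.$$
Since $\mathcal E_\ell(\nu)<\infty$, this proves (26). ∎

### B.4 The difference between $\kappa_G$ and $\kappa_C$

Let $d=1$ and $\delta=1/4$. Take a nearly optimal measure from Lemma 8 for $W_{\ell_C}([-\delta,L+\delta])$, and use it in $W_{\ell_G}([0,L])$. Each of the two end intervals of length $\delta$ has mass at most $\sqrt{2\pi e}\,e^{\delta^2/2}$, and the cost there is at most $\delta^2/2$. Thus
$$W_{\ell_G}([0,L])\ge W_{\ell_C}([-\delta,L+\delta])-\delta^2\sqrt{2\pi e}\,e^{\delta^2/2}.$$
By translation invariance and (26) with $S=2$,
$$\kappa_G-\kappa_C\ge\frac14-\frac{\sqrt{2\pi e}\,e^{1/32}}{32}>\frac19.$$
This completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Fix $u>0$ with $4u^2<c$. Relative to $\gamma_1$, the density $g_0(y)=e^{uy-u^2/2}$ has mean $u$ and satisfies $\int g_0^2d\gamma_1=e^{u^2}$.

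On $[0,1]$, let $w$ be $g_0$ minus its $L^2([0,1],\gamma_1)$ projection onto affine functions, and let $w=0$ elsewhere. For small $\delta>0$, the function $g=g_0-\delta w$ is a density with mean $u$, and
$$\int g^2d\gamma_1=e^\tau\quad\text{for some }0<\tau<u^2.$$

Fix $\tau'\in(\tau,u^2)$. With $e_i$ the standard basis vectors, put
$$b=\sqrt{n\tau'},\qquad m=\lceil e^{2b^2}\rceil,\qquad a=\frac{e^{n\tau}}m\le e^{-b^2},\qquad\Theta=\frac a{\sqrt n}\{e_1,\dots,e_m\}\subset\mathbb R^m.$$
Throughout, $n$ is large.

*Lower bound on $F_n$.* Let $P$ have density $g(y_i)$ relative to $\gamma$, with the coordinate $i$ chosen uniformly. The resulting mixture law $P_{Y^n}$ has $\chi^2$-divergence $(e^{n\tau}-1)/m\le a$ from $\gamma^{\otimes n}$. Since $D(P\|\Theta)=D(P\|\gamma)-H(M)$,
$$F_n\ge J_n(\pi)=n\mathbb EH(M)-D(P_{Y^n}\|\gamma^{\otimes n})\ge a(u\sqrt n-2).\tag{28}$$

*Upper bound on $G_n$.* In (20), use $\max_iX_i\le b+\sum_i(X_i-b)_+$ and the superadditivity of divergence from a product measure. This gives
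$$G_n\le ab+m\sup_\xi\{a\mathbb E(\xi-b)_+-D_\xi\},\qquad D_\xi=D(P_{\xi+Z}\|\gamma_1),\tag{29}$$
where $\xi$ and $Z$ are now scalar.

Put $B=\log m$ and $p=\mathbb P[\xi>b]$. The Jensen and Donsker–Varadhan inequalities give
$$\mathbb E(\xi-b)_+\le Bp+\mathbb E(\xi+Z-B)_+\le Bp+D_\xi+\log\mathbb Ee^{(Z-B)_+}\le Bp+D_\xi+2/m.$$
As $a\le1/2$, the expression in braces in (29) is at most $2a/m+aBp-D_\xi/2$.

To bound $D_\xi$ from below, note that $\mathbb P[|x+Z|>2b]$ increases with $|x|$. Its value at $x=0$ is some $p_*\le e^{-2b^2}$. Therefore
$$\mathbb P[|\xi+Z|>2b]\ge p_*+p\alpha,\qquad\alpha:=\mathbb P[Z>b]-p_*=e^{-b^2/2-O(\log b)}.$$
For $\Delta\ge0$, the binary divergence of $p_*+\Delta$ from $p_*$ is at least $\Delta^2/(2(p_*+\Delta))$. By data processing,
$$D_\xi\ge\tfrac14\min\big(p\alpha,\ p^2\alpha^2e^{2b^2}\big).$$

For large $n$ we have $aB\le\alpha/8$. So $aBp-D_\xi/2\le0$ if the first term attains the minimum. If the second does, maximizing over $p$ gives
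$$aBp-D_\xi/2\le2a^2B^2\alpha^{-2}e^{-2b^2}=\frac am\,e^{-n(\tau'-\tau)+O(\log n)}=o(a/m).$$
Hence
$$G_n\le a(\sqrt{n\tau'}+3).\tag{30}$$

Finally, take $\Theta_n=\Theta^m$. Its dimension is $m^2\le e^{cn}$ for large $n$. By additivity, both (28) and (30) are multiplied by $m$. Since $ma\ge1$ and $u>\sqrt{\tau'}$, the theorem follows. ∎

## Appendix D. Open questions

- The best possible bound in (5) lies between order $d/n$ and order $d^{3/2}\log(2d)/n$. Does $F_n-G_n\to0$ uniformly in $\Theta$ whenever $d=o(n)$?
- Our upper bounds come from duality. Unlike [FP21], we do not exhibit an explicit predictor, and we do not address simultaneous optimality for individual sequences. Is there a simple predictor attaining (8)?
- What are the values of $\kappa_C$ and $\kappa_G$?
- For $n\ge2$, is $F_n$ at most an absolute constant times $G_n+1$ in every dimension?
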